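# A Short Proof of Near-Optimality for Private Mean Estimation and Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Chen, Pasupathy and Awan (2026): for subexponential data, their Gaussian differentially private mean estimator lies within $\widetilde O_p(s/(\epsilon n))$ of the sample mean. A loop invariant of binary search yields a deterministic error inequality, and two union bounds finish the proof. No separation of the data is needed, so the bounded-density assumption disappears. The original algorithm and the original proof use different clamping margins, and we treat both. For the margin in the proof we obtain exactly the stated logarithmic factors. For the margin in the algorithm we show that those factors are too small and determine the sharp ones. The same inequality gives asymptotic relative efficiency one for the associated private tests.

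## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) limits what a released statistic can reveal about any one person. For a sample mean, the usual way to achieve it is to clamp the observations to an interval and add noise proportional to its length. A short interval causes bias and a long one requires more noise, so efficient inference depends on choosing the interval well.

Chen, Pasupathy and Awan (2026), henceforth CPA, choose the endpoints by two noisy binary searches of $T\asymp\log n$ steps. Their main result, the GDP-MeanEst Utility theorem, concerns data with a bounded density and subexponential tails of scale $s$. It states that the resulting estimator satisfies

$$
|\mu_{DP}-\bar X|=O_p\!\left(\frac{s(\log n)^{1+k}\sqrt{T\log T}}{\epsilon n}\right),\tag{1}
$$

where $\epsilon$ is the privacy budget and $k$ is a tuning constant. In particular, the error is $\widetilde O_p(s/(\epsilon n))$, and $\mu_{DP}$ obeys the same central limit theorem as $\bar X$. Their testing results are derived from this theorem.

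Their proof controls the rank of each search output, which requires that no two observations share a bin of the search grid. It passes through six lemmas, three of which estimate collision probabilities. In this paper we count only the observations *beyond* the last bin visited. Observations inside that bin move by at most half a bin width when clamped, however many of them there are. Collisions therefore play no role.

**Contributions:**

- **A short proof under weaker assumptions.** Theorem 1 follows from one inequality that holds for every dataset in the search range and every value of the noise. The data may be discrete or tied.
- **The correct logarithmic factors.** The searches aim a margin $\tau$ inside the extreme ranks, and $\tau$ depends on a confidence parameter $\beta$. CPA's proof takes $\beta$ constant, and we prove (1) for every constant $\beta$. Their printed algorithm takes $\beta=n^{2-\eta}$ with $\eta>2$. For that choice we prove the $\widetilde O_p$ bound and the central limit theorem, but (1) itself is false: its $\log T$ must become $\log n$ (Proposition 2).
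- **Efficiency of the tests.** The same inequality controls exponential moments, which gives the optimal error exponents for simple hypotheses. Pitman efficiency follows from the uniformity of Theorem 1.

**Organization:** Section 2 collects standard facts. Section 3 describes the algorithms and states the main theorem, Section 4 applies it to testing, and Section 5 concludes. The complete proof of the main theorem consists of the first three proofs in Appendix A.

**Related Work:** The estimator and the tests are due to CPA. They build on the clamped likelihood-ratio tests of Canonne et al. (2019) and on the noisy binary search of Huang et al. (2021). Bounding the bias by the number of clamped points times the spread of the data is also a standard step; see Huang et al. (2021, Theorem 3.2) and Dong and Yi (2023).

Allowing a private quantile a small error in position as well as in rank is not new either. The closest statement is that of Aumüller et al. (2024, Lemmas 2.8 and 2.9), who deduce from Huang et al. that noisy binary search ends within half a bin of a point of small rank error. Drechsler et al. (2022) use a similar guarantee for the exponential mechanism. Lemma 1 is a deterministic form of this observation, proved directly. Our point is that it replaces the whole collision analysis of CPA. Other private winsorized means are studied by Smith (2011) and Ramsay and Spicker (2025). Our proofs invoke none of these results.

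## 2 Background

This section fixes terminology and records the standard facts used later.

### 2.1 Hypothesis Testing

The asymptotic relative efficiency (ARE) of two sequences of tests is the limiting ratio of the sample sizes they need to reach the same error probabilities (van der Vaart, 1998, Chapter 14).

In the *Pitman* setting, the size tends to $\alpha\in(0,1)$, and power $\gamma\in(\alpha,1)$ is required at alternatives $\theta_\nu\to\theta_0$. We disregard the finitely many sample sizes at which a test is undefined or has size at least $\gamma$.

In the *Bahadur* setting, the alternative and one error probability are fixed. The ARE is then the ratio of the exponential decay rates of the other error probability. CPA's definition fixes the type I error, while the classical definition fixes the type II error. We cover both.

**Proposition 1 (Chernoff–Stein lemma; Dembo and Zeitouni, 1998, Section 3.4).** *Let $P\ne Q$ be mutually absolutely continuous with $\mathrm{KL}(P\|Q)<\infty$, and let $\alpha\in(0,1)$. The most powerful level-$\alpha$ test of $P$ against $Q$ from $n$ i.i.d. observations has type II error $\exp\{-n\,\mathrm{KL}(P\|Q)+o(n)\}$.*

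### 2.2 Differential Privacy

A mechanism satisfies $\epsilon$-Gaussian DP ($\epsilon$-GDP) if distinguishing its outputs on two datasets that differ in one record is no easier than distinguishing $N(0,1)$ from $N(\epsilon,1)$. We use three facts from Dong et al. (2022).

- If changing one record changes a real statistic by at most $\Delta$, then adding $N(0,\Delta^2/\epsilon^2)$ noise gives $\epsilon$-GDP.
- An adaptive composition of $\epsilon_j$-GDP mechanisms is $(\sum_j\epsilon_j^2)^{1/2}$-GDP.
- Post-processing preserves GDP.

## 3 Problem Formulation and Basic Algorithms

We recall CPA's two algorithms, give one deterministic lemma for each, and then state the main theorem.

### 3.1 Problem Formulation

Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and sample mean $\bar X$. CPA make two assumptions:

- **(A.1)** $X_i$ has a bounded density.
- **(A.2)** For some $s>0$, $\Pr(|X_i-\mu|\ge c)\le2e^{-c/s}$ for all $c>0$.

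We need only (A.2). Write $[x]_a^b=\max\{\min\{x,b\},a\}$, and let $x_{(1)}$ and $x_{(n)}$ be the smallest and largest data points. The notation $\widetilde O_p$ hides powers of $\log n$. All noise variables below are independent of each other and of the data.

### 3.2 Private Quantile Estimation

**Algorithm 1 (GDP-Quant).** *Input:* data $x_1,\dots,x_n\in[a,b]$, number of steps $T$, target rank $m\in[0,n]$, and budget $\epsilon_q$.

1. Set $[l,r]=[a,b]$.
2. For $t=1,\dots,T$, let $c=(l+r)/2$ and draw $Z_t\sim N(0,T/\epsilon_q^2)$. If $\#\{i:x_i\le c\}+Z_t<m$, set $l=c$. Otherwise set $r=c$.
3. Output $y=(l+r)/2$.

The final interval has length $w=(b-a)2^{-T}$, the bin width.

**Lemma 1 (Search invariant).** *If $|Z_t|\le z$ for all $t$, then*

$$
\#\{i:x_i<y-w/2\}\le m+z,\qquad \#\{i:x_i>y+w/2\}\le n-m+z.
$$

### 3.3 Private Mean Estimation

**Algorithm 2 (GDP-MeanEst).** *Input:* data $x_1,\dots,x_n$, range $[a,b]$, number of steps $T$, margin $\tau\ge0$ with $2\tau+2<n$, and budgets $\epsilon_q,\epsilon_m$.

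1. Replace each $x_i$ by $[x_i]_a^b$.
2. Run Algorithm 1 with target rank $\tau+2$ and noise $Z_1,\dots,Z_T$ to obtain $L$.
3. Run it with target rank $n-\tau-1$ and noise $Z_{T+1},\dots,Z_{2T}$ to obtain $U'$. Set $U=\max\{L,U'\}$.
4. Draw $Z_0\sim N(0,1/\epsilon_m^2)$ and output
$$
\mu_{DP}=\frac1n\sum_{i=1}^n[x_i]_L^U+\frac{U-L}{n}\,Z_0.
$$

(CPA's pseudocode interchanges the two endpoints in the clamping step, an evident misprint.) Changing one record changes each count by at most $1$ and, given $L$ and $U$, the clamped mean by at most $(U-L)/n$. The algorithm is therefore $(2\epsilon_q^2+\epsilon_m^2)^{1/2}$-GDP.

Put $Z^*=\max_{0\le t\le2T}|Z_t|$.

**Lemma 2 (Deterministic error bound).** *Let $x_1,\dots,x_n\in[a,b]$, and let $D\le b-a$ be the diameter of $\{x_1,\dots,x_n,L,U\}$. Then*

$$
|\mu_{DP}-\bar x|\le\frac w2+\frac Dn\,(2\tau+3+3Z^*).\tag{2}
$$

*If $Z^*\le\tau$, then $D\le x_{(n)}-x_{(1)}+w$.*

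The tuning below is that of CPA, with $\beta$ left free.

**Definition 1.** Fix $\epsilon,v>0$, $p>1$, $k\in(0,1]$ and $\eta\ge1$. Let $\beta=\beta_n\in(0,1]$ satisfy $\log(1/\beta)=O(\log n)$. For large $n$, run Algorithm 2 with

$$
b=-a=v(\log n)^p,\qquad T=\lceil\log_2((b-a)n^\eta)\rceil,
$$

$$
\epsilon_q=\frac{\epsilon}{(\log n)^k},\qquad \epsilon_m=\sqrt{\epsilon^2-2\epsilon_q^2},\qquad \tau=\frac{\sqrt{2T\log(T/\beta)}}{\epsilon_q}.
$$

Then $\mu_{DP}$ is $\epsilon$-GDP, $w\le1/n$, and $T=\log_2v+p\log_2\log n+\eta\log_2n+O(1)$. The margin $\tau$ tends to infinity and is bounded by a power of $\log n$.

**Theorem 1 (GDP-MeanEst Utility).** *Assume (A.2), and let $\mu_{DP}$ be as in Definition 1. With probability tending to one,*

$$
|\mu_{DP}-\bar X|\le30\,\frac{s(\log n)^{1+k}\sqrt{T\log(T/\beta)}}{\epsilon n}.\tag{3}
$$

*The convergence is uniform over distributions with a common $s$ and with $\mu$ in a bounded set. In particular, (1) holds for every constant $\beta$. For every admissible $\beta$, the error is $\widetilde O_p(s/(\epsilon n))$, and*

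$$
\sqrt n\,(\mu_{DP}-\mu)\xrightarrow{d}N(0,\operatorname{Var}X_1).
$$

*Proof sketch.* With probability tending to one, $Z^*\le\tau$ and all observations lie within $2s\log n$ of $\mu$. Substitute both bounds into Lemma 2. ∎

**Remark 1.** CPA's proof sets $\beta$ to one eighth of a fixed failure probability, and bounds the number of clamped points using the resulting $\tau$. Theorem 1 gives their full conclusion for this margin, without (A.1) and with $\eta\ge1$ in place of $\eta>2$.

Their printed algorithm uses $\beta=n^{2-\eta}$. At $\eta=2$, which the collision argument excludes, Theorem 1 again gives (1). For $\eta>2$ it gives order $(\log n)^{2+k}/n$, which exceeds (1) by a factor of order $\sqrt{\log n/\log\log n}$. No proof can remove this factor.

**Proposition 2 (Sharpness for the printed margin).** *In Definition 1, let $\eta>2$ and $\beta=n^{2-\eta}$. There are a distribution satisfying (A.1) and (A.2) and a constant $c>0$ such that, along a subsequence of sample sizes,*

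$$
\Pr\!\left(\bar X-\mu_{DP}\ge c\,\frac{(\log n)^{2+k}}n\right)\to1.
$$

## 4 Near-Optimal Private Tests

CPA's tests apply $\mu_{DP}$ to a statistic computed from each observation and compare the result with cutoffs. They are $\epsilon$-GDP by post-processing. The results below hold for every tuning in Definition 1, including the printed one.

### 4.1 Simple Hypothesis

Let $P\ne Q$ be mutually absolutely continuous. To test $H_0:P$ against $H_1:Q$, put $\ell=\log(dQ/dP)$, so that large values favor $H_1$, and let $\underline\ell=(\ell(X_1),\dots,\ell(X_n))$.

**Theorem 2 (Simple hypotheses).** *Suppose $\ell(X_1)$ satisfies (A.2) under $P$ and under $Q$. Let $\phi$ reject when $\mu_{DP}(\underline\ell)>c_n$, possibly randomizing at equality.*

1. *If the type I error is fixed in $(0,1)$, the type II error is $\exp\{-n\,\mathrm{KL}(P\|Q)+o(n)\}$.*
2. *If the type II error is fixed in $(0,1)$, the type I error is $\exp\{-n\,\mathrm{KL}(Q\|P)+o(n)\}$.*

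*Under either convention, $\phi$ has Bahadur ARE one relative to the Neyman–Pearson test.*

CPA argue from the common normal limit of the private and non-private statistics. A normal limit does not determine exponentially small probabilities, so we use (2) instead.

### 4.2 One- and Two-Sided Hypotheses

Let $t(X_1)$ have mean $\mu(\theta)$ and standard deviation $\sigma(\theta)$ under the density $f_\theta$. We make the regularity needed for a Pitman comparison explicit:

- **(R)** For $\theta$ near $\theta_0$, $t(X_1)$ satisfies (A.2) with a common $s$. Also $\mu'(\theta_0)>0$. As $\theta\to\theta_0$, we have $\sigma(\theta)\to\sigma(\theta_0)>0$ and $f_\theta\to f_{\theta_0}$ in $L^1$.

These are standard properties of a nondegenerate natural exponential family with sufficient statistic $t$, at an interior parameter $\theta_0$.

**Theorem 3 (One- and two-sided hypotheses).** *Assume (R), and let $\phi$ and $\psi$ be tests based on $\mu_{DP}(\underline t)$ and $\bar t$, respectively. Suppose that one of the following holds.*

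1. *The alternative is $\theta>\theta_0$, and both tests reject for large values, with rejection probability at $\theta_0$ tending to $\alpha$.*
2. *The alternative is $\theta\ne\theta_0$, and both tests reject outside an interval, with each tail probability at $\theta_0$ tending to $\alpha/2$.*

*Then the Pitman ARE of $\phi$ relative to $\psi$ is one.*

**Remark 2.** The size-$\alpha$ one-sided test $\psi$ is uniformly most powerful when the joint densities have a monotone likelihood ratio in $\bar t$. In an exponential family, case 2 includes the uniformly most powerful unbiased test, as we check in Appendix A.3. The cutoffs are calibrated at $\theta_0$, as in CPA. We make no finite-sample claim about the level of $\phi$ at $\theta<\theta_0$.

## 5 Discussion

The bin width affects a clamped mean only through the additive term $w/2$ in (2). A grid of width $1/n$ is therefore fine enough, even when it does not separate the observations. The guarantees thus extend to discrete models such as the binomial and Poisson families. The analysis also favors a constant $\beta$, which is large enough to keep the search near the data and gives a better worst-case rate in probability than $\beta=n^{2-\eta}$ with $\eta>2$.

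Proposition 2 concerns this particular estimator. We do not address which logarithmic factors are unavoidable for all GDP estimators.

## Appendix A. Proofs and Technical Details

### A.1 Proofs for Section 3.2

**Proof of Lemma 1.** Throughout the search,

$$
\#\{i:x_i<l\}\le m+z\qquad\text{and}\qquad\#\{i:x_i>r\}\le n-m+z.
$$

Indeed, both counts start at zero. The endpoint $l$ moves to $c$ only if $\#\{i:x_i\le c\}<m+z$, and $r$ moves to $c$ only if $\#\{i:x_i\le c\}\ge m-z$. At the end, $l=y-w/2$ and $r=y+w/2$. ∎

### A.2 Proofs for Section 3.3

**Proof of Lemma 2.** By Lemma 1, at most $\tau+2+Z^*$ points lie below $L-w/2$. Since $U\ge U'$, at most $\tau+1+Z^*$ lie above $U+w/2$. Clamping moves each of these points by at most $D$, and every other point by at most $w/2$. The added noise is at most $DZ^*/n$ in absolute value. Summing gives (2).

If $Z^*\le\tau$, both bounds of Lemma 1 are less than $n$, for each of the two searches. Hence $L$ and $U'$ lie in $[x_{(1)}-w/2,\ x_{(n)}+w/2]$, which gives the bound on $D$. ∎

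**Proof of Theorem 1.** Put $u=\sqrt{2\log(T/\beta)}$, so that $u\to\infty$. For large $n$, each of $Z_0,\dots,Z_{2T}$ has standard deviation at most $\sqrt T/\epsilon_q=\tau/u$. The Gaussian tail bound $\Pr(|N(0,1)|>u)\le e^{-u^2/2}/u$ and (A.2) give

$$
\Pr(Z^*>\tau)\le\frac{(2T+1)\beta}{Tu}\le\frac3u,\qquad
\Pr\Big(\max_i|X_i-\mu|>2s\log n\Big)\le\frac2n.
$$

Suppose neither event occurs. Since $p>1$, all observations lie in $[a,b]$ once $n$ is large. Lemma 2, together with $w\le1/n$ and $\tau\to\infty$, yields

$$
|\mu_{DP}-\bar X|\le\frac w2+\frac{(4s\log n+w)(5\tau+3)}n=(20+o(1))\,\frac{s\tau\log n}n.
$$

This implies (3), because $20\sqrt2<30$. The distribution entered only through $s$ and a bound on $|\mu|$, so the convergence is uniform. Finally, the right side of (3) is $o(n^{-1/2})$, so the limit law follows from the central limit theorem for $\bar X$ and Slutsky's lemma. ∎

This completes the proof of the main theorem.

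**Proof of Proposition 2.** We construct a distribution that, at selected sample sizes, places about $\tau/2$ observations far above the rest. Here $\tau=\tau(n)\asymp(\log n)^{1+k}$.

Let $n_j=2^{2^j}$ and $\pi_j=\tau(n_j)/(2n_j)$. Choose $j_0$ large enough that $\sum_{j\ge j_0}\pi_j\le1/2$. Let $J=2^j$ with probability $\pi_j$ for each $j\ge j_0$, and let $J=0$ otherwise. Put $X=J+V$, where $V$ is independent and uniform on $[0,1]$.

The density of $X$ is at most $1$, so (A.1) holds. Since $\sqrt e<2$,

$$
\mathbb Ee^{J/2}\le1+\sum_{j\ge j_0}\tau(n_j)\,(\sqrt e/2)^{2^j}<\infty.
$$

By dominated convergence, $\mathbb Ee^{|X-\mu|/s}\le2$ for some $s$. Markov's inequality then gives (A.2).

Now take $n=n_j$ and $h=2^j=\log_2n$. As $j\to\infty$, the following hold with probability tending to one.

- All observations lie in $[0,h+1]\subset[a,b]$, because $n\sum_{i>j}\pi_i\to0$.
- Between $\tau/3$ and $2\tau/3$ observations lie in $[h,h+1]$, and at least $n/3$ lie in $[0,1]$. This follows from Chebyshev's inequality, as the two binomial counts have means $\tau/2$ and at least $n/2$.
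- $|Z_0|\le\sqrt\tau$ and $Z^*\le\tau/3$. For the latter, with $u$ as above, the failure probability is at most $2(2T+1)e^{-u^2/18}=O(Tn^{-(\eta-2)/9})$.

On this event, at least $n-2\tau/3$ observations are at most $h/2+1$. By Lemma 1, at most $n-2\tau/3-1$ lie below $U'-w/2$. Hence $U'-w/2\le h/2+1$. Likewise, at most $2\tau+2<n/3$ observations lie below $L-w/2$, so $L-w/2\le1$. It follows that $L\le2$ and $U\le h/2+2$.

Clamping therefore lowers at least $\tau/3$ observations by at least $h/2-2$ each. It raises at most $2\tau+2$ observations by more than $w/2$, and none by more than $2$. Also $U-L\le h+2$ by Lemma 2. Thus

$$
n(\bar X-\mu_{DP})\ge\frac\tau3\Big(\frac h2-2\Big)-2(2\tau+2)-\frac{nw}2-(h+2)\sqrt\tau=\Big(\frac16-o(1)\Big)\tau h.
$$

Since $\tau h\asymp(\log n)^{2+k}$, the claim follows. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 2.** Write $S_n=\mu_{DP}(\underline\ell)$ and $Y_i=[\ell(X_i)]_a^b$. Lemma 2 with $D\le b-a$ gives

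$$
\Big|nS_n-\sum_iY_i\Big|\le W:=\tfrac12+(b-a)(2\tau+3+3Z^*).
$$

The variable $W$ is independent of the data. For $\lambda>0$ and large $n$,

$$
\mathbb Ee^{\lambda Z^*}\le\sum_{t=0}^{2T}\mathbb E\big(e^{\lambda Z_t}+e^{-\lambda Z_t}\big)\le2(2T+1)\exp\Big(\frac{\lambda^2T}{2\epsilon_q^2}\Big).
$$

Taking $\lambda=3(b-a)$ shows that $\log\mathbb Ee^W$ is bounded by a power of $\log n$. Moreover, $e^{-Y_i}\le e^{-\ell(X_i)}+e^{-b}$ and $\mathbb E_Qe^{-\ell(X_i)}=1$. Therefore

$$
\mathbb E_Qe^{-nS_n}\le(1+e^{-b})^n\,\mathbb Ee^W=e^{o(n)}.
$$

Under $P$, Theorem 1 gives $S_n\to-\mathrm{KL}(P\|Q)$ in probability. A fixed type I error in $(0,1)$ thus forces $c_n\to-\mathrm{KL}(P\|Q)$. By Markov's inequality, the type II error is at most

$$
\Pr\nolimits_Q(S_n\le c_n)\le e^{nc_n}\,\mathbb E_Qe^{-nS_n}\le\exp\{-n\,\mathrm{KL}(P\|Q)+o(n)\}.
$$

Proposition 1 gives the matching lower bound, and shows that the Neyman–Pearson test has the same exponent.

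The second claim is symmetric. From $e^{Y_i}\le e^{\ell(X_i)}+e^a$ we get $\mathbb E_Pe^{nS_n}\le e^{o(n)}$. A fixed type II error forces $c_n\to\mathrm{KL}(Q\|P)$. Apply Markov's inequality, and then Proposition 1 with $P$ and $Q$ exchanged. ∎

**Proof of Theorem 3.** Let $S_n$ be either statistic, and put $\kappa=\mu'(\theta_0)/\sigma(\theta_0)$. Along any sequence of pairs $(n,\theta)$ with $n\to\infty$ and $\sqrt n(\theta-\theta_0)\to h$, we have under $f_\theta$

$$
R_n:=\frac{\sqrt n\,(S_n-\mu(\theta_0))}{\sigma(\theta_0)}\xrightarrow{d}N(\kappa h,1).
$$

For $\bar t$ this is Lyapunov's theorem, since (R) bounds the third absolute central moments. For $\mu_{DP}(\underline t)$ it then follows from the uniformity in Theorem 1.

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Taking $h=0$ shows that the standardized cutoffs tend to $z_\alpha$ in case 1 and to $\pm z_{\alpha/2}$ in case 2. Along alternatives, both tests therefore have limiting power $g(|h|)$, where respectively

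$$
g(h)=\Phi(\kappa h-z_\alpha)\qquad\text{or}\qquad g(h)=\Phi(\kappa h-z_{\alpha/2})+\Phi(-\kappa h-z_{\alpha/2}).
$$

In each case $g$ increases continuously and strictly from $\alpha$ to $1$ on $[0,\infty)$. Put $h_\gamma=g^{-1}(\gamma)$.

Let $n_\nu$ be the least sample size giving power at least $\gamma$ at $\theta_\nu$, and let $\delta_\nu=|\theta_\nu-\theta_0|$. For fixed $n$, the power at $\theta_\nu$ tends to the size by (R), so $n_\nu\to\infty$. For each $h>h_\gamma$, the sample size $\lceil h^2/\delta_\nu^2\rceil$ eventually suffices. Hence $\limsup\sqrt{n_\nu}\,\delta_\nu\le h_\gamma$. Conversely, every limit point $h$ of $\sqrt{n_\nu}\,\delta_\nu$ satisfies $g(h)\ge\gamma$. Thus $n_\nu\delta_\nu^2\to h_\gamma^2$ for both tests, and the ARE is one. ∎

**The unbiased test in Remark 2.** Take $S_n=\bar t$. In an exponential family, the uniformly most powerful unbiased test rejects when $R_n$ lies outside an interval, and it satisfies $\mathbb E_{\theta_0}\psi=\alpha$ and $\mathbb E_{\theta_0}[\psi R_n]=0$ (Lehmann and Romano, 2005, Section 4.2).

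Let $c_1\le c_2$ be subsequential limits of its cutoffs in $[-\infty,\infty]$. Since $\mathbb E_{\theta_0}R_n^2=1$, uniform integrability lets both constraints pass to the limit. They become $\Phi(c_2)-\Phi(c_1)=1-\alpha$ and $e^{-c_1^2/2}=e^{-c_2^2/2}$. Hence $c_2=-c_1=z_{\alpha/2}$, so each tail probability tends to $\alpha/2$. ∎
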